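# Dimension-Free Estimation of Linear Functionals of Minty Solutions for Stochastic Variational Inequalities without Long Solution Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for nonmonotone stochastic variational inequalities commonly assume that a Minty solution $z$ exists, but return only a point with small residual, which may be far from $z$. We study the estimation of $z$ itself, for Lipschitz operators and noise whose standard deviation grows at most linearly. Suppose that, in a ball of known radius containing $z$, the natural residual has root mean square at least $\varepsilon$ on every segment of length at least $\zeta\ge\varepsilon$. This allows exponentially many balls of spurious solutions. We prove that any unit linear functional of $z$ can then be estimated to within $\zeta$ with $\tilde O(\varepsilon^{-4})$ oracle calls, independently of the dimension. For an arbitrary seminorm and $\varepsilon\le\zeta/384$, we characterize the oracle complexity by a covering number, up to dimension-free and logarithmic factors and a constant rescaling of $\zeta$. We also give an inertial projection and contraction algorithm that, with sufficiently large batches, comes within $O(\sqrt d\,\zeta)$ of $z$ in $\tilde O(\varepsilon^{-2})$ iterations. If its batch sizes satisfy $\sum_nS_n^{-1/2}<\infty$, its whole sequence converges almost surely to a Minty solution, even without the hypothesis on segments.

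**Keywords.** Inertial effects; Minty solution; Oracle complexity; Projection and contraction method; Stochastic variational inequality.

## 1. Introduction

Let $X\subseteq\mathbb R^d$ be nonempty, closed and convex, and let $G(x)=\mathbb E[F(x,\xi)]$ for a random operator $F$. The stochastic variational inequality (SVI) is the problem

$$\text{find } x^*\in X \text{ such that } \langle G(x^*),x-x^*\rangle\ge0\quad\forall x\in X. \tag{1.1}$$

Write $S(X,G)$ for its solution set. A point $z\in X$ is a *Minty solution*, or *weak solution*, if $\langle G(x),x-z\rangle\ge0$ for all $x\in X$. These points form a closed convex set $M(X,G)$, which lies in $S(X,G)$ when $G$ is continuous. We call the other solutions *spurious*.

The difference matters in applications. If $G$ is a gradient, a Minty solution is a global minimizer, because the objective is nondecreasing along feasible rays from it. In a nonconvex game it is, for the same reason, a global Nash equilibrium. A solution of (1.1) is only guaranteed to be stationary.

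Stochastic extragradient methods reach residual $\varepsilon$ with $\tilde O(\varepsilon^{-4})$ oracle calls under pseudomonotonicity [2] and under Minty-type conditions [3, 4]. Liu and Qin [1] combined the projection and contraction method [5, 6] with the inertial step

$$w_n=x_n+\min\Big\{\theta,\frac{\zeta_n}{\|x_n-x_{n-1}\|}\Big\}(x_n-x_{n-1}),\qquad\sum_n\zeta_n<\infty. \tag{1.2}$$

They assume $M(X,G)\neq\emptyset$, and conclude that cluster points lie in $S(X,G)$ and that the residual reaches $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. Such guarantees do not distinguish Minty solutions from spurious ones. The same is true of the whole-sequence convergence theorem of Ye and He [7], while coherence assumptions [8] exclude spurious solutions from the outset.

The closest complexity results are those of Anagnostides, Farina, Sandholm and Zhang [9]. Under the Minty condition they solve (1.1) in polynomial time. They also show that finding a Minty solution can take exponentially many evaluations in $d$, using an operator that vanishes on a large region.

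We show that, once long segments of approximate solutions are excluded, each coordinate of the Minty solution costs about as much as one approximate solution of (1.1). Our starting point is (1.2). The parameter $\theta$ in [1] may exceed one, so this rule can stretch a displacement to a prescribed length. We prove that alternating such stretching with contraction amplifies the component of the displacement that points toward the Minty solution.

All our results assume a Lipschitz operator, a Minty solution $z$, and noise of at most linear growth (Assumption 2.1). The complexity bounds also assume that the root mean square residual is at least $\varepsilon$ on segments of length at least $\zeta$ (Assumption 4.1). The contributions are as follows.

(i) Any unit linear functional of $z$ can be estimated to within $\zeta$ with $\tilde O(\varepsilon^{-4})$ oracle calls (Theorem 4.2). The bound depends only on the constants in the two assumptions, and not on $d$.

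(ii) For every seminorm, a covering number governs the dependence on $d$ (Theorems 4.2 and 5.1; the lower bound requires $\varepsilon\le\zeta/384$). Up to logarithms, this dependence is linear for accuracy $\zeta$ in the maximum norm. It is exponential in $d\zeta^2/r^2$ for Euclidean accuracy $r\ge4\zeta$.

(iii) An inertial algorithm with $O(d)$ memory and one projection per iteration comes within $O(\sqrt d\,\zeta)$ of $z$ in $\tilde O(\varepsilon^{-2})$ iterations (Corollary 4.1). Under the batch condition of [1], its whole sequence converges almost surely to a Minty solution, even without Assumption 4.1 (Theorem 3.1).

Several ideas have antecedents. Amplification by renormalization appears in the modified perceptron [10], and random perturbations are amplified to escape strict saddles in [11]. Theorem 3.1 uses the principle behind random projection methods [12]. Proposition 4.1 uses the regret inequality of [13]. Our lower bound hides a spike on a ball, as in lower bounds for approximating the diameter of a convex body [14].

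Section 2 collects the basic estimates. Section 3 presents the inertial algorithm and its convergence. Section 4 proves the upper bounds, Section 5 gives examples and lower bounds, and Section 6 concludes.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, $\Pi_C$ for the projection onto a closed convex set $C$, and $[t]_a^b=\min\{b,\max\{a,t\}\}$. One oracle call evaluates the measurable map $F$ at one point with a fresh independent sample. The constants in $O(\cdot)$ are absolute in all theorem statements.

**Assumption 2.1.**

(i) $G:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz.

(ii) There is a point $z\in M(X,G)$ with $\|z\|\le D$, where $D>0$.

(iii) $(\mathbb E\|F(x,\xi)-G(x)\|^2)^{1/2}\le\sigma(1+\|x\|/D)$ for all $x$.

Parts (i) and (iii) follow from the sample-wise Lipschitz assumption of [1]. Throughout, $z$ is an arbitrary fixed point as in (ii). Put

$$\gamma=\frac1{2L},\qquad \mathfrak R(x)=\|x-\Pi_X(x-\gamma G(x))\|,\qquad V(x)=2D+\|x-z\|.$$

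The natural residual $\mathfrak R$ is $\frac52$-Lipschitz, and its zero set is $S(X,G)$.

**Definition 2.1.** A *contraction step* at $w\in\mathbb R^d$ with batch size $S$ computes

$$y=\Pi_X(w-\gamma g),\qquad h=w-y-\gamma(g-g'),\qquad p=\beta h,\qquad \beta=\Big[\frac{\langle h,w-y\rangle}{\|h\|^2}\Big]_0^2 .$$

Here $g$ and $g'$ are averages of $S$ fresh oracle calls at $w$ and $y$, respectively, and $\beta=0$ if $h=0$. The errors of the step are

$$e=\gamma(g-G(w)),\qquad e'=\gamma(g'-G(y)),\qquad \mathcal E=2\|e'\|V(y)+\|e\|^2+\|e'\|^2 .$$

**Lemma 2.1.** *Under Assumption 2.1, the following hold for every $z'\in M(X,G)$.*

(i) $\langle h,y-z'\rangle\ge\langle e',y-z'\rangle$.

(ii) $\langle p,w-z'\rangle\ge\|p\|^2-(1+\|z'-z\|/D)\,\mathcal E$.

(iii) $\mathfrak R(w)^2\le8\|p\|^2+100\,\mathcal E$.

(iv) $\langle h,w-y\rangle-\frac12\|h\|^2\ge\frac18\mathfrak R(w)^2-3(\|e\|^2+\|e'\|^2)$.

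(v) $\|y-z\|\le\frac32\|w-z\|+\|e\|$.

(vi) *If $\kappa:=\gamma\sigma/(D\sqrt S)\le\frac12$, then for fixed $w$,*

$$\mathbb E[\|e'\|^2\mid g]\le\kappa^2V(y)^2,\qquad \mathbb E[\|e\|^2+\|e'\|^2]\le5\kappa^2V(w)^2,\qquad \mathbb E[\mathcal E]\le11\kappa V(w)^2 .$$

*Proof.* (i) Write $h=(w-\gamma g-y)+\gamma G(y)+e'$. The first two terms have nonnegative inner product with $y-z'$, by the projection inequality and the Minty inequality.

(ii) Add $\beta\langle h,w-y\rangle\ge\|p\|^2$ and $\beta\langle h,y-z'\rangle\ge-2\|e'\|\|y-z'\|$.

(iii) Let $b=w-y$ and $\eta=\|e\|+\|e'\|$. Then

$$\mathfrak R(w)\le\|b\|+\|e\|,\qquad\|h-b\|\le\tfrac12\|b\|+\eta. \tag{2.1}$$

If $\|b\|>4\eta$, then $\|h-b\|\le\frac34\|b\|$. Hence $\|h\|\ge\frac14\|b\|$ and $2\langle h,b\rangle\ge\|h\|^2+\frac7{16}\|b\|^2\ge\|h\|\|b\|$. It follows that

$$\|p\|=\min\{2\|h\|,\langle h,b\rangle/\|h\|\}\ge\tfrac12\|b\|.$$

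In every case, therefore, $\mathfrak R(w)\le2\|p\|+5\eta$, and squaring gives (iii).

(iv) By (2.1), the left side equals $\frac12(\|b\|^2-\|h-b\|^2)\ge\frac14\|b\|^2-\eta^2$. Now use $\|b\|^2\ge\frac12\mathfrak R(w)^2-\|e\|^2$.

(v) Use $z=\Pi_X(z-\gamma G(z))$ and the nonexpansiveness of $\Pi_X$.

(vi) Since $D+\|x\|\le V(x)$, Assumption 2.1(iii) gives the first bound and $\mathbb E\|e\|^2\le\kappa^2V(w)^2$. By (v), $\mathbb E[V(y)^2]\le4V(w)^2$. Thus $\mathbb E\|e'\|^2\le4\kappa^2V(w)^2$ and $\mathbb E[\|e'\|V(y)]\le4\kappa V(w)^2$, which give the other two bounds. ∎

**Lemma 2.2.** *Let $Y_0,\dots,Y_{N-1}\in[0,B]$ be adapted random variables, each with conditional mean at least $m$ given the past. Then $\mathbb P(\sum_nY_n\le Nm/4)\le e^{-Nm/(4B)}$.*

*Proof.* Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E\exp(-\sum_nY_n/B)\le e^{-Nm/(2B)}$. Apply Markov's inequality. ∎

**Lemma 2.3** ([15]). *Let $A_n,\alpha_n,\beta_n\ge0$ be adapted to $(\mathscr F_n)$. If $\mathbb E[A_{n+1}\mid\mathscr F_n]\le(1+\alpha_n)A_n+\beta_n$ and $\sum_n(\alpha_n+\beta_n)<\infty$ a.s., then $A_n$ converges a.s. to a finite limit.*

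## 3. The Algorithm and Its Convergence Analysis

The algorithm stores a point $x_n$ and a velocity $v_n$.

---

**Algorithm 1**

**Step 1.** Choose $\ell\in\mathbb N$, batch sizes $S_n$, and a probability law $\nu$ on $\mathbb R^d\setminus\{0\}$. Set $x_0=0$ and $n=0$.

**Step 2.** If $\ell$ divides $n$, replace $v_n$ by a fresh draw from $\nu$. In all cases, draw $t_n$ uniformly from $[1,2]$ and set $w_n=x_n+t_nv_n$.

**Step 3.** Perform a contraction step at $w_n$ with batch size $S_n$, and set $\hat x_{n+1}=w_n-p_n$.

**Step 4.** Set

$$x_{n+1}=x_n-\lambda_np_n,\qquad\lambda_n=\Big[\frac{\langle p_n,x_n-\hat x_{n+1}\rangle}{\|p_n\|^2}\Big]_0^1,$$

with $\lambda_n=1$ if $p_n=0$.

**Step 5.** Set

$$v_{n+1}=\frac{\|v_n\|}{\|\hat x_{n+1}-x_{n+1}\|}(\hat x_{n+1}-x_{n+1}),$$

with $v_{n+1}=v_n$ if the denominator vanishes. Increase $n$ by one and return to Step 2.

---

**Remark 3.1.** Step 5 applies the normalization in (1.2) to the difference between two sequences, rather than to consecutive iterates. The inertial displacements need not be summable. Unlike [1], we use a known bound $L$ in place of a line search, and two independent batches per step.

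The iterations $k\ell,\dots,(k+1)\ell-1$ form *epoch* $k$. Let $\mathscr F_n$ be the history just before $t_n$ is drawn, so that $x_n$ and $v_n$ are $\mathscr F_n$-measurable. Define

$$s_n=\langle p_n,w_n-x_n\rangle,\qquad\Delta_n=\lambda_n^2\|p_n\|^2+2\max\{-s_n,0\},\qquad\Gamma_n=(1-\lambda_n)s_n .$$

The next lemma shows that each correction either moves $x_n$ toward $z$, as measured by $\Delta_n$, or shortens the displacement, as measured by $\Gamma_n$.

**Lemma 3.1.** *Let Assumption 2.1 hold, and put $v'_n=\hat x_{n+1}-x_{n+1}$. Then $\Gamma_n\ge0$, $\|p_n\|^2\le2(\Delta_n+\Gamma_n)$, and*

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\Delta_n+2\mathcal E_n, \tag{3.1}$$

$$\|v_n'\|^2\le\|w_n-x_n\|^2-\Gamma_n, \tag{3.2}$$

$$\langle v'_n,z-x_{n+1}\rangle\ge\langle w_n-x_n,z-x_n\rangle-\Gamma_n-\Delta_n-\mathcal E_n. \tag{3.3}$$

*Inequality (3.1) also holds for any $z'\in M(X,G)$, with $\mathcal E_n$ multiplied by $1+\|z'-z\|/D$.*

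*Proof.* We drop the index $n$ and write $x^+=x_{n+1}$. The case $p=0$ is immediate. Otherwise $\lambda=[1-s/\|p\|^2]_0^1$, and there are three cases:

- $s\le0$ and $\lambda=1$;
- $0<s<\|p\|^2$ and $s=(1-\lambda)\|p\|^2$;
- $s\ge\|p\|^2$ and $\lambda=0$.

In each case,

$$\Gamma\ge(1-\lambda)^2\|p\|^2,\qquad2\lambda(\|p\|^2-s)-\lambda^2\|p\|^2=\Delta. \tag{3.4}$$

The first relation and the definition of $\Delta$ give $\|p\|^2\le2(\Delta+\Gamma)$. Lemma 2.1(ii) gives

$$\langle p,x-z\rangle\ge\|p\|^2-s-\mathcal E. \tag{3.5}$$

Expanding $\|x-\lambda p-z\|^2$ and using (3.4) and (3.5) proves (3.1). The argument for $z'$ is the same.

Since $v'=w-x-(1-\lambda)p$, we have $\|v'\|^2=\|w-x\|^2-2\Gamma+(1-\lambda)^2\|p\|^2$, which proves (3.2). Finally,

$$\langle v',z-x^+\rangle=\langle w-x,z-x\rangle+\lambda s+(1-\lambda)\langle p,x^+-z\rangle.$$

Here $\lambda s\ge-\Delta$, and (3.5) gives $\langle p,x^+-z\rangle\ge-s-\mathcal E$. This proves (3.3). ∎

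We now show that an epoch with a favorable initial velocity cannot make many corrections without progress toward $z$.

**Proposition 3.1.** *Let Assumption 2.1 hold. Suppose that an epoch starts at $(x,v)$ with $\|v\|=\zeta$ and $\langle v,z-x\rangle\ge20\zeta^2$. If $\sum(\Delta_n+\mathcal E_n)\le\zeta^2$ over the epoch, then over the same epoch*

$$\sum\|p_n\|^2\le32\zeta^2\ln\frac{\|x-z\|}{\zeta}.$$

*Proof.* Let $a_n=\langle v_n,z-x_n\rangle/\zeta$. At the end of the epoch we use the velocity produced by Step 5, before it is replaced. Put $\rho_n=t_n\zeta\in[\zeta,2\zeta]$. By (3.2), $\Gamma_n\le\rho_n^2$. If $a_n\ge16\zeta$, then

$$\theta_n:=\frac{\Gamma_n+\Delta_n+\mathcal E_n}{\rho_na_n}\le\frac{\Gamma_n}{8\rho_n^2}+\frac{\Delta_n+\mathcal E_n}{16\zeta^2}\le\frac3{16}.$$

Hence (3.3) shows that $v_n'\ne0$, and together with (3.2) it gives

$$a_{n+1}\ge(1-\theta_n)a_n(1-\Gamma_n/\rho_n^2)^{-1/2}.$$

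Taking logarithms,

$$\ln\frac{a_{n+1}}{a_n}\ge-2\theta_n+\frac{\Gamma_n}{2\rho_n^2}\ge\frac{\Gamma_n}{16\zeta^2}-\frac{\Delta_n+\mathcal E_n}{8\zeta^2}. \tag{3.6}$$

By induction, $a_n\ge20e^{-1/8}\zeta>16\zeta$ throughout the epoch, so (3.6) holds at every step.

Let $R=\|x-z\|$, which is at least $20\zeta$. By (3.1), the final value of $a_n$ is at most $(R^2+2\zeta^2)^{1/2}\le2R$. Summing (3.6) yields

$$\sum\Gamma_n\le16\zeta^2\ln\frac R{10\zeta}+2\zeta^2.$$

The claim follows from $\|p_n\|^2\le2(\Delta_n+\Gamma_n)$ and $32\ln10>6$. ∎

Proposition 3.1 will give the rates. Convergence alone follows from the random renewal of the velocity.

**Theorem 3.1.** *Let Assumption 2.1 hold and $\sum_nS_n^{-1/2}<\infty$. Suppose that $\nu$ has finite second moment and gives positive mass to every nonempty open set. Then $x_n$ converges a.s. to a point of $M(X,G)$.*

*Proof.* Put $\kappa_n=\gamma\sigma/(D\sqrt{S_n})$. Whenever $\kappa_n\le\frac12$, and thus for all large $n$, Lemma 2.1(vi) gives

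$$\mathbb E[\mathcal E_n\mid\mathscr F_n]\le33\kappa_n\big(4D^2+\|x_n-z\|^2+4\|v_n\|^2\big). \tag{3.7}$$

The mean of $\|v_n\|^2$ is finite and independent of $n$, so $\sum_n\kappa_n\|v_n\|^2<\infty$ a.s. By (3.1) and Lemma 2.3, $(x_n)$ is a.s. bounded. Applying Lemma 2.3 to the partial sums of $\mathcal E_n$ then gives $\sum_n\mathcal E_n<\infty$ a.s.

On this event, $e_n,e_n'\to0$. Lemma 3.1 also shows that $\|x_{n+1}-x_n\|^2\le\Delta_n\to0$ and that $\|x_n-z'\|$ converges for every $z'\in M(X,G)$. It therefore suffices to find one cluster point in $M(X,G)$.

Fix $\bar x\notin M(X,G)$. We claim that there is a point $\bar w$ whose error-free contraction step satisfies $\langle h,\bar x-y\rangle>0$.

- If $\bar x\notin X$, take $\bar w=\bar x$ and use (2.1).
- If $\bar x\in X$, choose $\bar y\in X$ with $\langle G(\bar y),\bar x-\bar y\rangle>0$. Let $\bar w$ be the fixed point of the contraction $w\mapsto\bar y+\gamma G(w)$. Then $y=\bar y$ and $h=\gamma G(\bar y)$.

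For this step, (2.1) shows that the ratio defining $\beta$ lies in $(0,2]$. Hence $p\ne0$ and $\langle p,\bar x-(\bar w-p)\rangle=\beta\langle h,\bar x-y\rangle>0$. So Step 4 would move $\bar x$ by a positive distance.

This distance is continuous in $(x,w-x,e,e')$ near $(\bar x,\bar w-\bar x,0,0)$. Thus there are open sets $U\ni\bar x$ and $W\ni\bar w-\bar x$ and a number $c>0$ such that

$$x_n\in U,\quad t_nv_n\in W,\quad\|e_n\|+\|e_n'\|<c\quad\Longrightarrow\quad\|x_{n+1}-x_n\|\ge c.$$

The event $t_{k\ell}v_{k\ell}\in W$ is independent of the earlier epochs and has a fixed positive probability. Since the steps and errors tend to zero, the conditional Borel–Cantelli lemma shows that a.s. $x_{k\ell}\in U$ for only finitely many $k$.

Countably many such sets $U$ cover the complement of $M(X,G)$. Hence a.s. every cluster point of the bounded sequence $(x_{k\ell})$ lies in $M(X,G)$. ∎

## 4. Complexity Analysis and Rates

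For $0<\zeta\le D$, define

$$\omega(\zeta)=\inf\Big\{\Big(\int_0^1\mathfrak R(a+t(b-a))^2\,dt\Big)^{1/2}:\ a,b\in5D\mathbb B,\ \|a-b\|\ge\zeta\Big\}.$$

By compactness, $\omega(\zeta)>0$ if and only if $S(X,G)\cap5D\mathbb B$ contains no segment of length $\zeta$.

**Assumption 4.1.** Numbers $0<\varepsilon\le\zeta\le D$ with $\omega(\zeta)\ge\varepsilon$ are given, as are $L$, $D$ and $\sigma$.

We abbreviate

$$\Lambda=\ln\frac{3D}\zeta\ge1,\qquad T=\frac{D^2}{\varepsilon^2}+\frac{\gamma^2\sigma^2D^2}{\varepsilon^4}.$$

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold, and let $\int\|v\|^2d\nu\le D^2$. Define*

$$\pi(x)=\nu\{v:\|v\|=\zeta,\ \langle v,z-x\rangle\ge20\zeta^2\}.$$

*For $q\in(0,1]$, run Algorithm 1 with*

$$\ell=\Big\lceil\frac{1500\Lambda\zeta^2}{\varepsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{80D^2}{q\zeta^2}\Big\rceil,\qquad\sum_{n<K\ell}\frac{\gamma\sigma}{D\sqrt{S_n}}\le\frac1{3000}.$$

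*Return $\bar x=x_{k\ell}$, where $k$ is independent and uniform on $\{0,\dots,K-1\}$. Then, with probability at least $3/4$, we have $\|\bar x-z\|\le2D$ and $\pi(\bar x)<q$. The number of iterations is $O(\Lambda D^2/(q\varepsilon^2))$.*

*Proof.* Induction with (3.1) and (3.7) gives $\mathbb E\|x_n-z\|^2\le2D^2$ and $\mathbb E[\mathcal E_n]\le330\kappa_nD^2$ for $n<K\ell$. The events

$$\Omega_k=\Big\{\sum_{n<k\ell}\mathcal E_n\le D^2\Big\}$$

decrease with $k$, and Markov's inequality gives $\mathbb P(\Omega_K^c)\le1/8$. On $\Omega_k$, (3.1) yields

$$\|x_n-z\|\le2D\quad(n\le k\ell),\qquad\sum_{n<k\ell}(\Delta_n+\mathcal E_n)\le4D^2. \tag{4.1}$$

Put $Y_n=\min\{\mathfrak R(w_n)^2,16\zeta^2\}$ if $\|x_n-z\|\le2D$ and $\|v_n\|=\zeta$, and put $Y_n=\varepsilon^2$ otherwise. We claim that $\mathbb E[Y_n\mid\mathscr F_n]\ge\varepsilon^2$. In the first case, $w_n$ is uniform on a segment of length $\zeta$ in $5D\mathbb B$. If $\mathfrak R\le4\zeta$ on this segment, Assumption 4.1 applies. If not, Lipschitz continuity gives $\mathfrak R\ge\zeta\ge\varepsilon$ on the whole segment. This proves the claim.

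Call epoch $k$ *good* if its initial velocity lies in the set defining $\pi(x_{k\ell})$ and $\sum Y_n>\ell\varepsilon^2/4$ over the epoch. By Lemma 2.2, given the earlier epochs, epoch $k$ is good with probability at least $\pi(x_{k\ell})/2$.

On $\Omega_{k+1}$, a good epoch $k$ has $\sum(\Delta_n+\mathcal E_n)>\zeta^2$. Otherwise, Proposition 3.1 and Lemma 2.1(iii) would give

$$\sum Y_n\le256\Lambda\zeta^2+100\zeta^2<\ell\varepsilon^2/4 .$$

By (4.1), there are at most $4D^2/\zeta^2$ good epochs $k$ for which $\Omega_{k+1}$ holds. The event $\Omega_k\setminus\Omega_{k+1}$ holds for at most one $k$. Taking expectations,

$$\sum_{k<K}\mathbb E[\mathbf 1_{\Omega_k}\pi(x_{k\ell})]\le10D^2/\zeta^2 .$$

For the random index $k$, the probability that $\Omega_k$ holds and $\pi(\bar x)\ge q$ is therefore at most $1/8$. Combining this with $\mathbb P(\Omega_K^c)\le1/8$ and (4.1) completes the proof. ∎

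The best choice of $\nu$ depends on how the error is measured.

**Definition 4.1.** For a seminorm $\|\cdot\|_*$ and $r,\delta>0$, define $Q(r,\delta)\in[1,\infty]$ by

$$\frac1{Q(r,\delta)}=\sup_\mu\ \inf_{\|x\|\le D,\ \|x\|_*>r}\ \mu\{u:\langle u,x\rangle\ge\delta\}.$$

Here $\mu$ ranges over probability laws on the unit sphere, and an empty infimum is $1$.

Thus $Q$ is a fractional covering number of $\{x\in D\mathbb B:\|x\|_*>r\}$ by half-spaces at distance $\delta$ from the origin.

**Lemma 4.1.**

(i) *If $\|x\|_*=|\langle u,x\rangle|$ with $\|u\|=1$, and $r\ge\delta$, then $Q\le2$.*

(ii) *For the maximum norm and $\delta\le r<D$, we have $d\delta^2/r^2\le Q\le2d$.*

(iii) *For the Euclidean norm and $2\delta\le r<D$, we have $\ln Q=\Theta(1+d\delta^2/r^2)$.*

*Proof.* For (i), take $\mu$ uniform on $\{\pm u\}$. For the upper bound in (ii), take $\mu$ uniform on the signed coordinate vectors. For the lower bound, let $r<r'\le D$. A unit vector has at most $r'^2/\delta^2$ coordinates that are at least $\delta/r'$. Average over the $d$ coordinate vectors scaled by $r'$, and let $r'\downarrow r$.

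For (iii), averaging over spheres shows that the uniform law is optimal. Hence $1/Q=\mathbb P(U_1\ge t)\le\frac12$, where $U$ is uniform on the sphere and $t=\delta/r\le\frac12$. This probability is at most $e^{-dt^2/2}$ by [16, Lemma 2.2]. For $d\ge2$, the density of $U_1$ at $s$ is at least $c\sqrt d\,(1-s^2)^{d/2}$, with $c>0$ absolute. Integrating over $[t,t+1/(4\sqrt d)]$ gives the lower bound $c'e^{-2dt^2}$. For $d=1$, $Q=2$. ∎

**Corollary 4.1.** *Let Assumptions 2.1 and 4.1 hold, and let $Q=Q(r,10\zeta)<\infty$. There is a law $\nu$, which also satisfies the conditions of Theorem 3.1, for which the procedure of Theorem 4.1 achieves $\|\bar x-z\|_*\le2r$ with probability at least $3/4$ in $O(Q\Lambda D^2/\varepsilon^2)$ iterations. In particular, $O(\Lambda D^2/\varepsilon^2)$ iterations suffice for $\|\bar x-z\|\le40\sqrt d\,\zeta$.*

*Proof.* Choose $\mu$ for which the infimum in Definition 4.1 is at least $1/(2Q)$. Let $\nu$ be the equal mixture of the law of $\zeta u$, with $u\sim\mu$, and the Gaussian law $\mathcal N(0,D^2I/d)$. Put $q=1/(4Q)$.

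If $\|x-z\|\le2D$ and $\|x-z\|_*>2r$, then Definition 4.1 applied to $(z-x)/2$ gives $\pi(x)\ge q$. The first claim now follows from Theorem 4.1. For the second, take $r=20\sqrt d\,\zeta$ in Lemma 4.1(iii), noting that $Q=1$ if $r\ge D$. ∎

Over $N$ iterations, Theorem 4.1 uses batches of order $N^2$, because its errors are summed in absolute value. The following variant is linear in $h_n$, so the leading errors form a martingale and batches of order $N$ suffice. It keeps two points in separated sets and uses the corrections between them to rule out one of the sets.

---

**Algorithm 2**

**Step 1.** Given a unit vector $u$ and $c\in\mathbb R$, set

$$A^-=\{x\in D\mathbb B:\langle u,x\rangle\le c\},\qquad A^+=\{x\in D\mathbb B:\langle u,x\rangle\ge c+\zeta\}.$$

If one of these sets is empty, discard it and stop. Otherwise choose $x_0^\pm\in A^\pm$, and put

$$N=\lceil300D^2/\varepsilon^2\rceil,\qquad S=1+\lfloor10^4N\gamma^2\sigma^2/D^2\rfloor.$$

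**Step 2.** For $n=0,\dots,N-1$, draw $t_n^+$ uniformly from $[0,1]$ and put $t_n^-=1-t_n^+$. Perform a contraction step with batch size $S$ at $w_n=t_n^-x_n^-+t_n^+x_n^+$, and set

$$x_{n+1}^\pm=\Pi_{A^\pm}(x_n^\pm-t_n^\pm h_n).$$

**Step 3.** Discard the set with the larger score

$$\Phi^\pm=\sum_{n<N}\Big(t_n^\pm\langle h_n,x_n^\pm-y_n\rangle-\tfrac12(t_n^\pm)^2\|h_n\|^2\Big),$$

breaking ties arbitrarily.

---

**Proposition 4.1.** *Under Assumptions 2.1 and 4.1, Algorithm 2 makes $O(T)$ oracle calls. The discarded set contains $z$ with probability at most $1/4$.*

*Proof.* The number of calls is at most $2NS=O(T)$. If $z$ lies in neither set, or one set is empty, there is nothing more to prove. By symmetry, assume $z\in A^-$.

Expand $\|x_{n+1}^--z\|^2\le\|x_n^--t_n^-h_n-z\|^2$, apply Lemma 2.1(i), and sum over $n$. This gives

$$\Phi^-\le2D^2-\sum_nt_n^-\langle e_n',y_n-z\rangle. \tag{4.2}$$

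Since $(t_n^-)^2+(t_n^+)^2\le1$, Lemma 2.1(iv) gives

$$\Phi^-+\Phi^+\ge\frac18\sum_n\mathfrak R(w_n)^2-3\sum_n(\|e_n\|^2+\|e_n'\|^2). \tag{4.3}$$

We have $\kappa^2N\le10^{-4}$, $V(w_n)\le4D$ and $\mathfrak R(w_n)\le5D$. Consider three events.

(a) $\sum_n(\|e_n\|^2+\|e_n'\|^2)\le D^2$. By Lemma 2.1(vi) and Markov's inequality, this fails with probability at most $80\kappa^2N\le0.008$.

(b) $|\mathcal M|\le D^2$, where $\mathcal M=\sum_n\mathbf 1_{\{\|e_n\|\le D\}}t_n^-\langle e_n',y_n-z\rangle$. The summands are martingale differences, because the second batch is fresh. When $\|e_n\|\le D$, Lemma 2.1(v) gives $\|y_n-z\|\le4D$ and $V(y_n)\le6D$. Thus $\mathbb E[\mathcal M^2]\le576\kappa^2ND^4$, and (b) fails with probability at most $0.058$.

(c) $\sum_n\mathfrak R(w_n)^2>75D^2$. Since $\|x_n^+-x_n^-\|\ge\zeta$, each summand has conditional mean at least $\varepsilon^2$. By Lemma 2.2, (c) fails with probability at most $e^{-3}$.

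All three events hold with probability greater than $3/4$. In that case every indicator in $\mathcal M$ equals one, so (4.2) gives $\Phi^-\le3D^2$, while (4.3) gives $\Phi^-+\Phi^+>6D^2$. Hence $A^+$ is discarded. ∎

**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold, and let $\alpha\in(0,\frac12)$.*

(i) *For every unit vector $u$, one can estimate $\langle u,z\rangle$ to within $\zeta$, with probability at least $1-\alpha$, using*

$$O\Big(\Big(\frac{D^2}{\varepsilon^2}+\frac{\gamma^2\sigma^2D^2}{\varepsilon^4}\Big)\Lambda\ln\frac\Lambda\alpha\Big)$$

*oracle calls.*

(ii) *One can estimate $z$ to within $\zeta$ in the maximum norm, with probability at least $1-\alpha$, using $O(dT\Lambda\ln(d\Lambda/\alpha))$ oracle calls.*

(iii) *For any seminorm with $Q=Q(r,2\zeta)<\infty$, one can find $x$ with $\|x-z\|_*\le r$, with probability at least $3/4$, using*

$$O\Big(QT\,\frac{D^2}{\zeta^2}\,\Lambda(\Lambda+\ln Q)\Big)$$

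*oracle calls.*

*Proof.* Discarding $A^-$ asserts that $\langle u,z\rangle>c$. Discarding $A^+$ asserts that $\langle u,z\rangle<c+\zeta$. At most one of these assertions is false. By Proposition 4.1, a majority vote over $O(\ln(1/\alpha'))$ runs makes a true assertion with probability at least $1-\alpha'$. We call such a vote a *test*.

(i) Maintain an interval $[a,b]$ for $\langle u,z\rangle$, initially $[-D,D]$. Test $c=(a+b-\zeta)/2$, and replace the interval by $[c,b]$ or $[a,c+\zeta]$ according to the answer. Each test halves $b-a-\zeta$. After $J=\lceil\log_2(2D/\zeta)\rceil$ correct tests, the midpoint is within $\zeta$ of $\langle u,z\rangle$. Take $\alpha'=\alpha/J$.

(ii) Apply (i) to each coordinate, with $\alpha/d$ in place of $\alpha$.

(iii) Choose $\mu$ for which the infimum in Definition 4.1 is at least $1/(2Q)$. Put

$$P=\lceil D^2/\zeta^2\rceil,\qquad m=\lceil2Q\ln(8P)\rceil,\qquad\alpha'=1/(8mP).$$

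Start from $x=0$. Repeatedly draw $u\sim\mu$ and test $c=\langle u,x\rangle+\zeta$. If the answer is $\langle u,z\rangle>c$, replace $x$ by $x+\zeta u$. Stop after $m$ consecutive tests without a move, or after $mP$ tests in total.

All tests are correct with probability at least $7/8$. In that case each move decreases $\|x-z\|^2$ by more than $\zeta^2$. So at most $P$ positions are visited, all of them lie within $D$ of $z$, and the first stopping rule applies.

At such a position with $\|x-z\|_*>r$, each draw satisfies $\langle u,z-x\rangle\ge2\zeta$ with probability at least $1/(2Q)$, and a correct test then forces a move. The probability that $m$ draws all fail this inequality is at most $1/(8P)$. A union bound over the positions completes the proof. ∎

## 5. Examples and Lower Bounds

We first give two classes in which Assumption 4.1 holds with constants independent of $d$. In both, $X=\mathbb R^d$.

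**Example 5.1.** Let $H$ be 1-Lipschitz, with $\|H\|\le\delta$ and $\langle H(x),x-z\rangle\ge0$ everywhere, and with $\|H(x)\|\ge\delta/2$ when $\|x-z\|\ge\delta$. Let $Z$ be a union of closed balls of radius $\delta$ whose centers, together with $z$, are $8\delta$-separated. Define

$$G(x)=\min\{1,\operatorname{dist}(x,Z)/\delta\}\,H(x).$$

Then $G$ is 2-Lipschitz and $z$ is a Minty solution. Since $M(X,G)$ is connected and lies in $Z\cup(z+\delta\mathbb B)$, every point of $Z$ is a spurious solution. For small fixed $\delta/D$, there can be exponentially many such balls in $D\mathbb B$.

A line meets the balls of radius $2\delta$ around the centers and $z$ in intervals of length at most $4\delta$, separated by gaps of length at least $4\delta$. So $\|G\|\ge\delta/2$ on at least a third of any segment of length at least $8\delta$. With $\gamma=1/4$, this gives $\omega(8\delta)\ge\delta/14$.

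**Example 5.2.** Suppose that $G$ is a polynomial map of degree at most $j$ on $5D\mathbb B$, with $\|G\|\ge c_0>0$ on the boundary sphere. For $a,b$ as in the definition of $\omega$, the ray $a+t(b-a)$ meets this sphere at some $t\in[1,10D/\zeta]$. By equivalence of norms, every real polynomial $f$ of degree at most $j$ satisfies $f(t)^2\le C_j^2t^{2j}\int_0^1f^2$ for $t\ge1$. Summing over the coordinates of $G$ gives

$$\omega(\zeta)\ge\frac{\gamma c_0}{C_j}\Big(\frac\zeta{10D}\Big)^j .$$

Next we show that the covering number in Theorem 4.2 is necessary, even without noise.

**Theorem 5.1.** *Fix a seminorm, $r>0$ and $0<\zeta\le D$. Consider problems with $X=\mathbb R^d$, $L=4$, $\sigma=0$ and $\omega(\zeta)\ge\zeta/384$. Suppose that a randomized method makes at most $N\ge1$ evaluations and that, for every such problem and every Minty solution $z\in D\mathbb B$, its output satisfies $\|\hat z-z\|_*\le r$ with probability at least $3/4$. Then*

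$$N\ge\tfrac14\,Q(r,\zeta/24).$$

*Proof.* Put $\delta=\zeta/24$ and $G_0(x)=x-\Pi_{\delta\mathbb B}(x)$. For $0<\|z\|\le D$, let $C_z=\operatorname{conv}(\delta\mathbb B\cup\{z\})$ and

$$G_z(x)=x-\Pi_{C_z}(x)+\psi_z(x)\,\Pi_{\delta\mathbb B}(x-z),\qquad\psi_z(x)=\Big[\frac{\langle x,z\rangle-\delta\|x\|}{\delta\|z\|}\Big]_0^1 .$$

*The operators are admissible.* The function $\psi_z$ vanishes if $\|z\|\le\delta$ and is $(2/\delta)$-Lipschitz otherwise. Hence $G_z$ is 4-Lipschitz. We have $\langle x-\Pi_{C_z}(x),x-z\rangle\ge0$, and the last term of $G_z$ is a nonnegative multiple of $x-z$. Therefore $z$ is a Minty solution, and

$$\|G_z(x)\|^2\ge\operatorname{dist}(x,C_z)^2+\psi_z(x)^2\min\{\delta,\|x-z\|\}^2. \tag{5.1}$$

If $\|z\|>\delta$, then (5.1) shows that $z$ is an isolated solution, so it is the only Minty solution.

We claim that $\|G_z(x)\|\ge\delta$ whenever $\|x\|\ge8\delta$ and $\|x-z\|\ge\delta$. This is clear if $\operatorname{dist}(x,C_z)\ge\delta$. Otherwise $x=tz+b$ with $t\in[0,1]$ and $\|b\|\le2\delta$, so $t\|z\|\ge6\delta$. Then $\langle x,z\rangle/\|z\|\ge4\delta$ and $\|x\|/\|z\|\le4/3$. Thus $\psi_z(x)=1$, and the claim follows from (5.1).

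The two excluded balls meet any line in total length at most $18\delta$. So $\|G_z\|\ge\delta$ on at least a quarter of any segment of length at least $24\delta$. Since $\gamma=1/8$, we obtain $\omega(\zeta)\ge\delta/16=\zeta/384$. The same bound holds for $G_0$.

*The point $z$ is hidden.* If $\langle x,z\rangle\le\delta\|x\|$, then $\psi_z(x)=0$, and the projection inequality gives $\Pi_{C_z}(x)=\Pi_{\delta\mathbb B}(x)$. Hence $G_z(x)=G_0(x)$.

Run the method on $G_0$, and let $u^1,\dots,u^N$ be the unit directions of its queries. Use a fixed unit vector for zero or missing queries. Let $\mu$ be the law of $\pm u^I$, where the index and sign are independent and uniform.

Fix $z\in D\mathbb B$ with $\|z\|_*>r$, and let $H_\pm$ be the event that $\langle u^i,\pm z\rangle\ge\delta$ for some $i$. Outside $H_\pm$, the run on $G_{\pm z}$ with the same random seed coincides with the run on $G_0$. No output is within $r$ of both $z$ and $-z$. Adding the two success probabilities gives

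$$\tfrac32\le1+\mathbb P(H_+)+\mathbb P(H_-)\le1+2N\mu\{u:\langle u,z\rangle\ge\delta\}.$$

Since $\mu$ does not depend on $z$, we conclude that $1/Q(r,\delta)\ge1/(4N)$. ∎

**Remark 5.1.** Let $\varepsilon\le\zeta/384$. Combining Theorems 4.2 and 5.1 with Lemma 4.1 gives the following worst-case oracle complexities, up to logarithms and factors independent of $d$.

| Target | Accuracy | Dependence on $d$ |
|---|---|---|
| One unit linear functional of $z$ | $\zeta$ | none |
| $z$ in the maximum norm | $\zeta<D$ | $d$ |
| $z$ in the Euclidean norm | $r\in[4\zeta,D)$ | $\exp(\Theta(1+d\zeta^2/r^2))$ |

**Example 5.3.** A single segment of solutions can make one coordinate exponentially hard to estimate. We adapt the hidden bump of [9]. Let $X=[-1,1]\times\mathbb R^{d-1}$, let $s\in\{\pm1\}$, and let $v\in\mathbb R^{d-1}$ be a unit vector. Define

$$G(t,x)=\big(-s\,b(x),\,(1-b(x))x\big),\qquad b(x)=\max\{0,1-2\|x-v\|\}.$$

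This operator is 7-Lipschitz. Its solution set consists of the segment $[-1,1]\times\{0\}$ and the point $(s,v)$. The point $(s,0)$ is a Minty solution. It is the only one, by convexity of $M(X,G)$ and the Minty inequality at $(s,v)$.

Choose $s$ and $v$ independently and uniformly. The operator equals $(0,x)$ unless $\|x-v\|<1/2$. By the spherical cap bound used in Lemma 4.1, a fixed query satisfies this inequality with probability at most $e^{-(d-1)/8}$. Determining $s$ with probability $3/4$ therefore takes at least $\frac12e^{(d-1)/8}$ evaluations.

## 6. Conclusion

For Lipschitz SVIs with a Minty solution and noise of at most linear growth, the inertial algorithm converges almost surely to a Minty solution when $\sum_nS_n^{-1/2}<\infty$ and its velocity law has full support and finite variance. If long segments of approximate solutions are excluded, each linear functional of that solution can be estimated at a dimension-free cost. This cost has the same order as the known bounds for reaching a small residual. For other seminorms, a covering number determines the additional dependence on the dimension.

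Our lower bounds concern the dimension, and we do not claim that the exponent of $\varepsilon$ is optimal. The complexity bounds also require the constants in Assumption 4.1 as input. Removing this requirement, for instance through the line search of [1], is left open.
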